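# MECHANICAL LEARNING ON LIE GROUP UNDER ARBITRARY TIME-VARYING FRICTION

Claude

*Autonomous unpublished manuscript*

Fiori's second-order ("mechanical") learning rule on the orthogonal group and on the Stiefel manifold is asymptotically stable at an isolated minimum when its friction coefficient is a positive constant. This paper replaces the constant by an arbitrary locally integrable law $\mu(t)\ge0$, for criteria of class $C^2$. A number $R_\star\in[0,\infty]$, the pause length, is computed from $\mu$ alone. When it is finite, an isolated minimum is asymptotically stable provided that $\omega R_\star$ is not a positive multiple of $\pi$ for any of its frequencies $\omega$. The law and all its time-compressions stabilize every isolated minimum with frequencies below $\omega_0$ if and only if $R_\star\le\pi/\omega_0$. For the equations linearized at a non-degenerate minimum, an explicit necessary and sufficient condition is obtained for each single law. It extends Smith's 1961 criterion for the damped oscillator from friction bounded away from zero to all non-negative friction.

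*Keywords*: Learning with orthonormality constraints; Lie group; asymptotic stability; intermittent and unbounded damping; resonance.

## 1. Introduction

A neural layer with orthonormal weight vectors may be trained by letting its connection matrix move like a rigid body. The learning criterion acts as potential energy, and friction drains the energy until the body stops. The main result of Fiori's theory [3, Theorems 6 and 7] is that a minimum is stable for every constant friction $\mu\ge0$ and asymptotically stable for $\mu>0$.

In a learning system the friction is chosen by the designer, who may let it fade, grow or switch off. Three things can then go wrong. The friction may be too weak to drain the energy. It may be so strong that the weights freeze before reaching the minimum. Or it may act only at instants when the weights happen to be at rest. This paper gives conditions that account for the three effects together.

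### 1.1. *Formalization of learning with variable friction*

Let $p\ge2$, $1\le q\le p$, and $\mathrm{St}=\{M\in\mathbb R^{p\times q}:M^TM=\mathrm{Id}\}$. The criterion $U$ is always of class $C^2$ near $\mathrm{St}$. After a rescaling of the variables, Eqs. (12) and (30) of Ref. 3 read

$$\dot M=BM,\qquad \dot B=-g(M)-\mu(t)(BP+PB),\tag{1}$$

where $B$ is skew-symmetric, $P=MM^T$ and $g(M)=(\nabla U)M^T-M(\nabla U)^T$. The *gain* $\kappa>0$ of Ref. 3 is restored by writing $\kappa U$ for $U$. A *friction law* is any locally integrable $\mu:[0,\infty)\to[0,\infty)$, and $\Lambda(t)=\int_0^t\mu$.

An *isolated minimum* $M_\star$ is a local minimum of $U$ on $\mathrm{St}$ that is isolated among the critical points. Isolation is implicit in Ref. 3, since every critical point is an equilibrium. The *frequencies* $\omega_j\ge0$ of $M_\star$ are the square roots of the Hessian eigenvalues, normalized as in Sec. 2.1.

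We call $M_\star$ *asymptotically stable* if $(M_\star,0)$ is Lyapunov stable and all solutions starting near it at $t=0$ satisfy $M\to M_\star$ and $\dot M\to0$. For $q\ge p-1$ this is the usual notion. For smaller $q$, a part of $B$ has constant norm, so $B\to0$ cannot be required.

Regard $\mu$ as a mass density on the time axis. A compact interval $I$ has mass $m(I)=\int_I\mu$ and moment of inertia

$$\mathcal J(I)=\min_{c}\int_I(t-c)^2\mu(t)\,dt=\frac1{m(I)}\iint_{s,t\in I,\ s<t}(t-s)^2\mu(s)\mu(t)\,ds\,dt,\tag{2}$$

with $\mathcal J(I)=0$ if $m(I)=0$. Call $I$ *$R$-admissible* if its length is at most $R$ and its mass at most $1$. Define

$$\mathcal C(R)=\sup\sum_k\mathcal J(I_k),\qquad R_\star=\inf\{R>0:\mathcal C(R)=\infty\},\tag{3}$$

where the supremum runs over finite families of non-overlapping $R$-admissible intervals and $\inf\emptyset=\infty$. We call $R_\star$ the *pause length*. A positive constant law has $R_\star=0$.

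The main results are the following.

- If $R_\star<\infty$ and no $\omega_jR_\star$ is a positive multiple of $\pi$, an isolated minimum is asymptotically stable, even if degenerate (Theorem 2).
- For stability under a law and all its time-compressions, $\pi/R_\star$ is the exact frequency threshold (Theorem 4).
- The linearization at a non-degenerate minimum is asymptotically stable if and only if $\Sigma(\omega_j)=\infty$ for all $j$ (Theorem 5), where

$$\Sigma(\omega)=\sup_{T>0}\int_0^T\!\!\int_0^t e^{\Lambda(s)-\Lambda(t)}\cos\big(2\omega(t-s)\big)\,ds\,dt.\tag{4}$$

### 1.2. *Connections to other theories*

Recent work on momentum dynamics over Lie groups and Stiefel manifolds uses positive friction, either constant or of a prescribed smooth form [4, 13, 19]. Irregular laws have mostly been studied for the oscillator

$$\ddot x+\mu(t)\dot x+\omega^2x=0.\tag{5}$$

Smith [17] proved that, when $\inf\mu>0$, Eq. (5) is asymptotically stable exactly when $\Sigma(0)=\infty$. Hatvani, Krisztin and Totik [11] recast this condition as a series. Versions under weaker positivity assumptions, and for the pendulum, appear in Refs. 10 and 18.

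There are also many sufficient conditions. They cover large friction [1, 15], small friction [2, 7, 9] and intermittent friction [5, 8, 12, 16, 17], and several apply to non-linear or infinite-dimensional systems. The role of the half-period $\pi/\omega$, and the use of resonant pulses as counterexamples, are familiar from this literature. To our knowledge, no necessary and sufficient condition valid for every $\mu\ge0$ has been given, even for Eq. (5). Section 4.1 shows that several standard sufficient conditions fall within the case $R_\star=0$.

Four ideas are borrowed. Passing to a limiting frictionless motion follows LaSalle and Artstein [14]. Cutting time into intervals of equal mass comes from Ref. 11. The comparison of two dampings in Theorem 5 is in the spirit of Haraux [6]. The averaging over frequencies in that theorem is the Denjoy–Lusin argument [20].

*Notation*: The space $\mathfrak{so}(p)$ of skew-symmetric matrices carries the product $\langle X,Y\rangle=\frac12\mathrm{tr}(X^TY)$, with norm $|\cdot|$, and $[X,Y]=XY-YX$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. The letter $C$ denotes constants.

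## 2. General Results on Learning with Variable Friction

### 2.1. *Some notes on the geometry of the learning equations*

Put $Q=\mathrm{Id}-P$ and $\mathfrak m_M=\{X\in\mathfrak{so}(p):QXQ=0\}$. The map $X\mapsto XM$ identifies $\mathfrak m_M$ with the tangent space of $\mathrm{St}$ at $M$, and its kernel in $\mathfrak{so}(p)$ is $\mathfrak m_M^\perp$. Direct computation gives

$$g(M)\in\mathfrak m_M,\qquad\langle g(M),X\rangle=dU(M)[XM].\tag{6}$$

Thus $g$ vanishes exactly at the critical points of $U$ on $\mathrm{St}$.

Let $\Gamma X=XP+PX$. In a basis adapted to $P$, the operator $\Gamma$ doubles the leading $q\times q$ block and preserves the off-diagonal blocks. On $\mathfrak m_M$ it is therefore symmetric, with eigenvalues in $\{1,2\}$.

Split $B=V+S$, where $S=QBQ$ and $V\in\mathfrak m_M$. From $\dot Q=[B,Q]$ and $Q\dot BQ=0$ we get $\dot S=[B,S]$. Hence

$$\dot M=VM,\qquad\dot S=[V,S],\qquad\dot V=-g-\mu\Gamma V-[V,S].\tag{7}$$

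The bracket $[V,S]$ is orthogonal to both $V$ and $S$. So $|S|$ is constant and, with $E=\frac12|V|^2+U(M)$,

$$\dot E=-\mu\langle\Gamma V,V\rangle\le-\mu|V|^2,\qquad\frac{d|V|}{dt}\le|g|-\mu|V|.\tag{8}$$

Every solution is therefore global and bounded, and $\int_0^\infty\mu|V|^2<\infty$. A solution is *at rest* at time $t$ if $V(t)=0$.

Along a solution $\dot g=K(M)V$, where $K(M)X=Dg(M)[XM]$. At a minimum, Eq. (6) gives

$$\langle K(M_\star)X,Y\rangle=\partial_a\partial_b\,U(e^{bY}e^{aX}M_\star)\big|_{a=b=0}.$$

This is the Hessian evaluated on $XM_\star$ and $YM_\star$. So $K_\star=K(M_\star)$ is symmetric, positive semi-definite, and zero on $\mathfrak m_{M_\star}^\perp$. Its eigenvalues on $\mathfrak m_{M_\star}$ are by definition the $\omega_j^2$. A gain $\kappa$ multiplies the frequencies by $\sqrt\kappa$.

### 2.2. *An invariance principle*

For constant positive friction, limiting motions are permanently at rest. For a general law, the pause length tells how much of this survives.

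**Theorem 1**

*Let $R_\star<\infty$. Every solution of (1) has a limit point $(\bar M,\bar B)$ as $t\to\infty$ which is at rest and has the following property.*

*(a) If $R_\star=0$, then $\bar M$ is a critical point.*

*(b) If $R_\star>0$, the frictionless solution starting from $(\bar M,\bar B)$ is at rest again at time $R_\star$.*

**Proof**

*Selection of instants.* Write $w=|V|$. We claim that, for all $\varepsilon,T>0$, there are $T\le s<t$ with

$$R_\star-2\varepsilon<t-s\le R_\star+\varepsilon,\qquad w(s)+w(t)+\int_s^t\mu w<\varepsilon(t-s).\tag{9}$$

Suppose not, and put $R=R_\star+\varepsilon$. Let $I\subset[T,\infty)$ be $R$-admissible, with left endpoint $a$ and mass $m>0$, and let $\Delta=\int_I\mu w^2$. Since $m\le1$, we have $\int_I\mu w\le\sqrt\Delta$. Every pair in $I$ with $t-s>R_\star-2\varepsilon$ then satisfies

$$(t-s)^2\le3\varepsilon^{-2}\big(w(s)^2+w(t)^2+\Delta\big).$$

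These pairs contribute at most $3\varepsilon^{-2}(1+m/2)\Delta\le5\varepsilon^{-2}\Delta$ to the right-hand side of Eq. (2).

Other pairs exist only if $R_\star>2\varepsilon$. Each of them lies in one of the intervals

$$I^{(k)}=I\cap[a+k\varepsilon,\ a+k\varepsilon+R_\star-\varepsilon],\qquad0\le k\le R/\varepsilon.$$

As $m(I^{(k)})\le m$, these pairs contribute at most $\sum_k\mathcal J(I^{(k)})$.

Now sum over a non-overlapping admissible family. Its members not contained in $[T,\infty)$ contribute at most $R^2\Lambda(T+R)$. Thus

$$\mathcal C(R)\le R^2\Lambda(T+R)+5\varepsilon^{-2}\int_0^\infty\mu w^2+(1+R/\varepsilon)\,\mathcal C(R_\star-\varepsilon),$$

where the last term is absent if $R_\star\le2\varepsilon$. The right-hand side is finite, which contradicts $R>R_\star$.

*Passage to the limit.* Choose $s_n,t_n$ from (9) with $\varepsilon=1/n$ and $T=n$. Along a subsequence, $(M,B)(s_n)$ converges to a state $(\bar M,\bar B)$ at rest.

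Let $R_\star>0$. On $[s_n,t_n]$, the friction term in (1) has $L^1$ norm at most $2\int_{s_n}^{t_n}\mu w\to0$. By Gronwall's inequality, $(M,B)(t_n)$ converges to the value at time $R_\star$ of the frictionless solution from $(\bar M,\bar B)$. Since $w(t_n)\to0$, part (b) follows.

Let $R_\star=0$. By (8), $w\to0$ uniformly on $[s_n,t_n]$. Integrate the last equation in (7) over this interval and divide by $t_n-s_n$. The term containing $g$ tends to $-g(\bar M)$. The bracket term tends to zero with $w$, and the other terms tend to zero by (9). Hence $g(\bar M)=0$. □

### 2.3. *Stability of isolated minima*

The stability theorems of Ref. 3 can now be extended.

**Theorem 2**

*Let $M_\star$ be an isolated minimum. The state $(M_\star,0)$ is Lyapunov stable for every friction law. If*

$$R_\star<\infty\quad\text{and}\quad\omega_jR_\star\notin\{\pi,2\pi,3\pi,\dots\}\ \text{ for all }j,\tag{10}$$

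*then $M_\star$ is asymptotically stable. In particular, when $R_\star<\infty$, asymptotic stability holds for all gains outside a set that is finite in each bounded interval. When $R_\star=0$, it holds for all gains.*

**Proof**

Take a small closed ball $\mathcal N\subset\mathrm{St}$ around $M_\star$ in which $M_\star$ is the only critical point and the only minimizer. If $M(0)\in\mathcal N$ and $E(0)<\min_{\partial\mathcal N}U$, then $M$ stays in $\mathcal N$ by (8). Moreover $|V|^2\le2(E(0)-U(M_\star))$ and $|S|$ is constant. This proves stability.

For attraction, it suffices to show that the point $\bar M$ of Theorem 1 is critical. Indeed, then $\bar M=M_\star$, so the monotone function $E$ tends to $U(M_\star)$. This forces $M\to M_\star$ and $V\to0$.

For $R_\star=0$, Theorem 1(a) finishes the proof. For $R_\star>0$, by stability and Theorem 1(b), we need only the following property:

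(P) *Every frictionless solution that starts close enough to $(M_\star,0)$, and is at rest at times $0$ and $R_\star$, starts at a critical point.*

Suppose (P) fails along a sequence of solutions whose initial states tend to $(M_\star,0)$. For each of them, the pair $(V,g)$ solves the linear system

$$\dot V=-g-[V,S(t)],\qquad\dot g=K(M(t))V.$$

Along the sequence, $S\to0$ and $K(M)\to K_\star$ uniformly on $[0,R_\star]$. Divide $(V,g)$ by $|g(M(0))|\ne0$ and pass to a subsequence. The limit satisfies

$$\ddot V=-K_\star V,\qquad V(0)=V(R_\star)=0,\qquad|\dot V(0)|=1.$$

In an eigenbasis of $K_\star$, each component of $V$ is a multiple of $t$ or of $\sin\omega_jt$ with $\omega_j>0$. By (10), none of these functions vanishes at $R_\star$. So $V\equiv0$, a contradiction. □

## 3. Contributions to Necessary and Sufficient Conditions

### 3.1. *The damped oscillator*

The converse results rest on a complete description of Eq. (5).

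**Theorem 3**

*For every friction law and every $\omega>0$, the following are equivalent.*

*(i) Equation (5) has a solution whose energy does not tend to zero.*

*(ii) On some half-line there are a locally absolutely continuous real function $\phi$ and a measurable real function $f$ with*

$$\dot\phi=\omega+\mu f,\qquad\int^\infty\mu\,(f^2+\sin^2\phi)\,dt<\infty.\tag{11}$$

*(iii) $\Sigma(\omega)<\infty$.*

**Proof**

*Equivalence of (i) and (ii).* For a non-zero solution put $\omega x=r\cos\psi$ and $\dot x=-r\sin\psi$. Then

$$\dot r=-\mu r\sin^2\psi,\qquad\dot\psi=\omega-\mu\sin\psi\cos\psi.$$

If $r\not\to0$, then $\int\mu\sin^2\psi<\infty$, and (11) holds with $\phi=\psi$.

Conversely, assume (11) and take the solution with $r(t_0)=1$ and $\psi(t_0)=\phi(t_0)$. On $[t_0,\infty)$ we have $r\le1$ and $\int\mu r^2\sin^2\psi\le\frac12$. Also

$$\frac d{dt}\big[r\cos(\psi-\phi)\big]=-\mu r\sin\psi\sin\phi+\mu rf\sin(\psi-\phi).$$

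Let $\varepsilon^2$ be the integral in (11) over $[t_0,\infty)$. Since $|\sin(\psi-\phi)|\le|\sin\psi|+|\sin\phi|$, the Cauchy–Schwarz inequality bounds the total variation of $r\cos(\psi-\phi)$ by $\sqrt2\,\varepsilon+\varepsilon^2$. For large $t_0$ this is below $\frac12$, so $r\ge\frac12$ at all later times.

*Reformulation of (iii).* Define

$$y(t)=\int_0^te^{\Lambda(s)-\Lambda(t)}e^{2i\omega(t-s)}ds,\qquad b=1+2i\omega y,\qquad\nu=1-|b|^2.$$

These functions satisfy

$$\dot y=1+(2i\omega-\mu)y,\qquad\dot b=2i\omega b+\mu(1-b),\qquad\dot\nu=\mu\big(|1-b|^2-\nu\big).\tag{12}$$

Since $\nu(0)=0$, we have $\nu\ge0$, hence $|y|\le1/\omega$. The first equation gives

$$\int_0^T\mathrm{Re}\,y=\tfrac12|y(T)|^2+\int_0^T\mu|y|^2.$$

The left-hand side is the double integral in (4). So (iii) is equivalent to $\int_0^\infty\mu|y|^2<\infty$.

*From (ii) to (iii).* Put $\tilde y=(e^{2i\phi}-1)/(2i\omega)$, so that $|\tilde y|=|\sin\phi|/\omega$. The difference $z=y-\tilde y$ satisfies

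$$\dot z=(2i\omega-\mu)z-\mu h,\qquad h=\tilde y+fe^{2i\phi}/\omega.$$

Therefore $\frac d{dt}|z|^2\le-\mu|z|^2+\mu|h|^2$. By (11), $\int^\infty\mu|h|^2<\infty$. The same then holds for $z$, and so for $y$.

*From (iii) to (ii).* If $\Lambda(\infty)<\infty$, take $\phi=\omega t$ and $f=0$. Otherwise, dominated convergence gives

$$\nu(t)=\int_0^te^{\Lambda(s)-\Lambda(t)}\mu|1-b|^2\,ds\to0.$$

On a half-line we thus have $|b|\ge\frac12$, and we may write $b=|b|e^{2i\phi}$. By (12), $\dot\phi=\omega+\mu f$ with $f=\frac12\mathrm{Im}\,[(1-b)/b]$. Hence $|f|\le|1-b|$. Finally,

$$2|\sin\phi|=|e^{2i\phi}-1|\le(1-|b|)+|1-b|\le2|1-b|,$$

and (11) follows. □

By (ii), these properties are unchanged when $\mu$ is multiplied by a positive constant.

### 3.2. *The exact frequency threshold*

A *compression* of $\mu$ is a law $\mu\circ\vartheta^{-1}$, where $\vartheta$ is Lipschitz, $\vartheta(0)=0$, and $c\le\dot\vartheta\le1$ for some $c>0$. It is the same friction profile, played at least as fast. The law $\mu$ itself is included.

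**Theorem 4**

*Fix $p$, $q$, a friction law $\mu$ and $\omega_0\in(0,\infty]$. The following are equivalent.*

*(i) $R_\star\le\pi/\omega_0$.*

*(ii) Under every compression of $\mu$ and for every $C^2$ criterion, every isolated minimum whose frequencies are all below $\omega_0$ is asymptotically stable.*

*For $\omega_0=\infty$, condition (i) reads $R_\star=0$, and the equivalence persists if only compressions with $\dot\vartheta\ge1-\varepsilon$ are allowed, for any fixed $\varepsilon\in(0,1)$.*

**Proof**

*Sufficiency.* A compression maps $R$-admissible intervals to $R$-admissible intervals and multiplies their moments of inertia by at least $c^3$. It therefore does not increase $R_\star$, and Theorem 2 applies.

*Necessity: the criterion.* Suppose (i) fails, and choose $\omega<\omega_0$ with $\omega R_\star>\pi$. Fix $M_\star$. The map $X\mapsto e^XM_\star$ is a chart near $0\in\mathfrak m_{M_\star}$. Take a smooth criterion with

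$$U(e^XM_\star)=\tfrac12\omega^2|X|^2$$

for small $X$. All its frequencies equal $\omega$.

At $M=e^XM_\star$, the derivative of the chart in the direction $Z$ is $YM$, where $Y=\int_0^1e^{aX}Ze^{-aX}da$. We have $\langle X,Y\rangle=\langle X,Z\rangle$ and $X\in e^X\mathfrak m_{M_\star}e^{-X}=\mathfrak m_M$. So (6) gives $g(M)=\omega^2X$.

Let $J=uv^T-vu^T$, where $v$ is the first column of $M_\star$. If $q<p$, let $u$ be a unit vector orthogonal to all columns and put $\gamma=1$. If $q=p$, let $u$ be the second column and put $\gamma=2$. Along $M=e^{xJ}M_\star$ we have $\Gamma J=\gamma J$. Thus $(M,\dot xJ)$ solves (1) whenever $x$ is small and

$$\ddot x+\gamma\mu\dot x+\omega^2x=0.$$

Solutions of this equation are bounded and may be scaled down at will. By Theorem 3, it remains to find a compression for which (11) holds. If $\Lambda(\infty)<\infty$, the law $\mu$ itself will do. Assume $\Lambda(\infty)=\infty$.

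*Necessity: locating the pauses.* Choose $R<R_\star$ and an integer $N\ge6$ such that $\omega(R-\delta)>\pi$, where $\delta=R/N$. Then $\mathcal C(R)<\infty$. Let $m_i$ be the mass of the cell $[i\delta,(i+1)\delta]$. Put $\eta=1/(2N)$ and $\hat m_i=\min(m_i,\eta)$. Call a cell *heavy* if $m_i>\eta$, and *light* otherwise.

Call cells $i<j$ *linked* if $2\le j-i\le N-1$ and all cells between them are light. For such a pair, form the interval consisting of the cells in between and the adjacent portions of cells $i$ and $j$ with masses $\hat m_i$ and $\hat m_j$. This interval is $R$-admissible. The two portions are at least $\delta$ apart, so its moment of inertia is at least $\frac14\delta^2\min(\hat m_i,\hat m_j)$.

Sorting the pairs by $j-i$ and by $i$ modulo $N$ gives at most $N^2$ non-overlapping families. Hence

$$\sum_{\text{linked pairs}}\min(\hat m_i,\hat m_j)<\infty.$$

In particular, only finitely many linked pairs consist of two heavy cells. We ignore an initial time segment containing them. From every remaining linked pair, discard a light cell attaining the minimum. The discarded cells have finite total mass, all heavy cells are kept, and no two kept cells are linked.

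Call a maximal string of consecutive kept cells a *run*. The absence of links has two consequences:

- successive runs are separated by a gap of length at least $R-\delta$;
- a cell of a run whose two neighbors are also in the run is heavy.

*Necessity: the phase on a run.* A run of mass at most $\eta$ is treated as one block. Any other run, bounded or not, is cut into consecutive blocks with masses in $[\eta/2,\eta]$. A block contains no heavy cell, so its length is at most $3\delta$. Blocks, and unions of two adjacent blocks, are therefore $R$-admissible.

Let the block $A_k$ have left endpoint $a_k$, mass $n_k$ and barycenter $c_k$ (any of its points if $n_k=0$). On $A_k$ set

$$f=-\omega\,\frac{c_{k+1}-c_k}{n_k},\qquad\chi(t)=\omega(t-c_k)+f\cdot\big(\Lambda(t)-\Lambda(a_k)\big),$$

with $f=0$ on the last block of a run. Then $\chi$ is continuous on the run and $\dot\chi=\omega+\mu f$. For adjacent blocks, the parallel-axis formula gives

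$$\mathcal J(A_k\cup A_{k+1})\ge\frac{n_kn_{k+1}}{n_k+n_{k+1}}(c_{k+1}-c_k)^2\ge\frac\eta4(c_{k+1}-c_k)^2.$$

It follows that

$$\int_{A_k}\mu(\chi^2+f^2)\le C\big(\mathcal J(A_k)+\mathcal J(A_k\cup A_{k+1})\big),$$

where $C$ depends only on $\omega$ and $\eta$, and the last term is omitted on a last block. The sum over all blocks of all runs is at most $3C\,\mathcal C(R)<\infty$.

*Necessity: shortening the pauses.* Put $\dot\vartheta=1$ before the first run and on every run. Put $f=0$ on the gaps. Define $\phi$ by $\dot\phi=\omega\dot\vartheta+\mu f$, with $\phi=\chi$ on the first run. On a gap of length $d$, choose a constant

$$\dot\vartheta\in\big(1-\pi/(\omega d),\,1\big]$$

such that $\phi\equiv\chi\pmod\pi$ on the next run. This is possible because the available phase advances fill $(\omega d-\pi,\omega d]$.

Now $\dot\vartheta\ge1-\pi/(\omega(R-\delta))>0$, so $\vartheta$ defines a compression. The gaps have finite total mass, hence $\int^\infty\mu(f^2+\sin^2\phi)<\infty$. Since $\dot\vartheta\le1$, and $f=0$ wherever $\dot\vartheta\ne1$, property (11) holds for the compressed law in the new time variable.

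If $\omega_0=\infty$, taking $\omega$ large makes $\dot\vartheta\ge1-\varepsilon$. □

### 3.3. *The linearized learning equations*

Writing $M=e^XM_\star$ with $X\in\mathfrak m_{M_\star}$ and linearizing (7) at $(M_\star,0)$ gives

$$\ddot X+\mu(t)\Gamma\dot X+K_\star X=0,\tag{13}$$

with $\Gamma$ evaluated at $M_\star$. The operators $\Gamma$ and $K_\star$ need not commute. Nevertheless, the stability of (13) can be decided for each single law.

We shall use one elementary estimate. Suppose $\Lambda(\infty)=\infty$ and fix $\eta>0$. Choose $0=\tau_0<\tau_1<\cdots$ with $\Lambda(\tau_n)=n\eta$, and put $d_n=\tau_{n+1}-\tau_n$. Then

$$\Sigma(0)\le\sum_{k\le n}e^{-(n-k-1)\eta}d_kd_n\le C_\eta\sum_nd_n^2.\tag{14}$$

**Theorem 5**

*Let all $\omega_j$ be positive, and let $\mu$ be any friction law. Equation (13) is asymptotically stable if and only if $\Sigma(\omega_j)=\infty$ for every $j$. If $\Lambda(\infty)=\Sigma(0)=\infty$, this holds for Lebesgue-almost every gain. Otherwise it holds for no gain.*

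**Proof**

*Removal of $\Gamma$.* Let $X$ and $Y$ solve (13) with $\Gamma$ replaced by symmetric operators $\Gamma_1$ and $\Gamma_2$, respectively, with spectra in $[1,2]$. The energy product $e(X,Y)=\langle\dot X,\dot Y\rangle+\langle K_\star X,Y\rangle$ satisfies

$$\frac d{dt}e(X,Y)=-\mu\langle(\Gamma_1+\Gamma_2)\dot X,\dot Y\rangle.$$

Suppose that $e(Y,Y)$ has a positive limit, and give $X$ the data of $Y$ at time $t_0$. Then $\int_{t_0}^\infty\mu|\dot X|^2$ is bounded independently of $t_0$, while $\int_{t_0}^\infty\mu|\dot Y|^2\to0$ as $t_0\to\infty$. By the Cauchy–Schwarz inequality, $e(X,Y)$ stays away from zero when $t_0$ is large. So $X$ does not decay either.

We may therefore replace $\Gamma$ by the identity. Equation (13) then splits into oscillators, and Theorem 3 gives the criterion.

*Almost every gain.* If $\Sigma(0)<\infty$, then $\Sigma(\omega)\le\Sigma(0)$ is finite for all $\omega$. If $\Lambda(\infty)<\infty$, then (11) holds for all $\omega>0$.

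Now let $\Lambda(\infty)=\infty$, and suppose that $\Sigma$ is finite on a set of positive measure. We must show that $\Sigma(0)<\infty$. Solving for $b$ in (12) gives

$$\mathrm{Re}\,(1-b(t))\ge2\int_0^t\mu(s)e^{\Lambda(s)-\Lambda(t)}\sin^2\big(\omega(t-s)\big)ds.$$

Moreover $2\,\mathrm{Re}(1-b)=|1-b|^2+\nu$, and $\int\mu\nu\le\int\mu|1-b|^2$ by (12). Hence

$$F(\omega)=\iint_{s<t}\mu(s)\mu(t)e^{\Lambda(s)-\Lambda(t)}\sin^2\big(\omega(t-s)\big)\,ds\,dt$$

is finite wherever $\Sigma(\omega)$ is. So $F$ is bounded on some bounded set $A\subset(0,\infty)$ of positive measure.

There is $c>0$ with $\int_A\sin^2(\omega d)\,d\omega\ge c\min(d^2,1)$ for all $d>0$. This follows from Taylor expansion for small $d$, the Riemann–Lebesgue lemma for large $d$, and continuity in between. Integrate $F$ over $A$ and keep only the pairs with $s\in[\tau_{n-1},\tau_n]$ and $t\in[\tau_{n+1},\tau_{n+2}]$. This gives $\sum\min(d_n^2,1)<\infty$, hence $\sum d_n^2<\infty$. By (14), $\Sigma(0)<\infty$. □

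### 3.4. *Friction with bounded pauses*

For a wide class of laws, the same alternative holds for the non-linear equations, at each individual minimum and with no compression involved.

**Theorem 6**

*Suppose that $\liminf_{t\to\infty}\int_t^{t+L}\mu>0$ for some $L>0$, and let $M_\star$ be an isolated minimum.*

*(a) If $\Sigma(0)=\infty$, then $R_\star\le L$, and $M_\star$ is asymptotically stable for all gains outside a set that is finite in each bounded interval.*

*(b) If $\Sigma(0)<\infty$, then $M_\star$ is asymptotically stable for no gain.*

**Proof**

(a) Choose $\eta\le\frac13$ with $3\eta$ below the lower limit in the hypothesis. For large $n$, the interval $[\tau_{n-1},\tau_{n+2}]$ is $L$-admissible. It contains two masses $\eta$ at distance at least $d_n$, so its moment of inertia is at least $\eta d_n^2/4$. These intervals form three non-overlapping families, and $\sum d_n^2=\infty$ by (14). Thus $\mathcal C(L)=\infty$, and Theorem 2 applies.

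(b) This is the classical overdamping argument. Start at time $t_0$ with $B=0$, at Euclidean distance $r>0$ from $M_\star$. While $M$ has moved by at most $r/2$, we have $|g|\le Cr$. By (8), the distance traveled is then at most

$$Cr\int_{t_0}^\infty\!\!\int_{t_0}^te^{\Lambda(s)-\Lambda(t)}\,ds\,dt.$$

Fix $t_0$ so large that this is below $r/2$ for every $r$. Then $M$ never approaches $M_\star$. By continuous dependence on $[0,t_0]$, the states of these solutions at time $0$ tend to $(M_\star,0)$ as $r\to0$. □

## 4. Examples of Friction Laws

### 4.1. *A case-study on intermittent friction*

Each of the following classical hypotheses implies $R_\star=0$.

- *Smith's integral condition* [17]: $\inf\mu>0$ and $\Sigma(0)=\infty$. Here Theorem 6(a) applies for every $L$.

- *The intermittent condition* [16, 17]: $a_n\le\mu\le A_n$ on disjoint intervals of lengths $T_n$, with $\sum a_nT_n\ell_n^2=\infty$, where $\ell_n=\min(T_n,1/(1+A_n))$. For $R\le1$, cut the $n$th interval into equal pieces of length between $R\ell_n/2$ and $R\ell_n$. They are admissible, and their moments of inertia sum to at least $R^2a_nT_n\ell_n^2/48$. This covers every non-increasing law with $\Lambda(\infty)=\infty$.

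- *Hatvani's small-friction condition* [9]: $\mu\le A$ and $\limsup t^{-2/3}\Lambda(t)>0$. Hölder's inequality gives $\sum m([n,n+1])^3=\infty$. Subdivide each unit interval into a fixed number of admissible pieces and use $\mathcal J(I)\ge m(I)^3/(12A^2)$.

A law outside these classes is

$$\mu=1\ \text{ on }[n,n+1/n]\ \ (n\ge2),\qquad\mu=0\ \text{ elsewhere}.\tag{15}$$

For $R<1$, a late admissible interval meets at most one pulse, and $\mathcal C(R)<\infty$ because $\sum n^{-3}<\infty$. For $R>1$, the interval spanning pulses $n$ and $n+1$ is eventually admissible and has moment of inertia of order $1/n$. So $R_\star=1$.

The law (15) thus stabilizes every isolated minimum with no frequency in $\{\pi,2\pi,\dots\}$, although it has acted for a total time of only about $\log t$ by time $t$. At the excluded frequencies, $\phi=\omega t$ satisfies (11), so the criterion built in Theorem 4 is not stabilized. The resonance condition in (10) cannot be dropped.

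### 4.2. *A case-study on principal component extraction*

Take one neuron with two inputs and $U(M)=-\frac\kappa2M^TC_xM$, where the covariance $C_x$ has eigenvalues $\lambda_1>\lambda_2$. As in Sec. 4.2 of Ref. 3, the angle $x$ from the principal axis obeys

$$\ddot x+\mu(t)\dot x+\tfrac12\omega^2\sin2x=0,\qquad\omega^2=\kappa(\lambda_1-\lambda_2).\tag{16}$$

This is a pendulum, so the period of its frictionless oscillations increases strictly with the energy $\frac12\dot x^2+\frac12\omega^2\sin^2x$.

**Theorem 7**

*(a) If $R_\star<\infty$, the equilibrium $x=0$ of (16) is asymptotically stable for every $\omega>0$.*

*(b) There is a law with $\Lambda(\infty)=\Sigma(0)=\infty$ for which it is asymptotically stable for no $\omega>0$.*

**Proof**

(a) The case $R_\star=0$ is in Theorem 2. If $R_\star>0$, only finitely many amplitudes have a half-period dividing $R_\star$. So property (P) holds, and the proof of Theorem 2 applies.

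(b) The law will consist of pulses $\mu=1/w_n$ on $[t_n,t_n+w_n]$, separated by pauses of length at least $1$. Each pulse adds $1$ to $\Lambda(\infty)$, and each pause adds at least $\frac12$ to $\Sigma(0)$.

Write $z=(x(0),\dot x(0))$. Call an open set of pairs $(\omega,z)$ *$k$-covering* if it has a point over every $\omega\in[1/k,k]$. Let $O_{k,k-1}$ be the $k$-covering set of pairs with $\omega>0$, $0<|z|<1/k$ and energy below $\omega^2/2$. By induction on $n$, we choose the $n$th pulse and $k$-covering sets $O_{k,n}$, for $k\le n$, such that:

- $O_{k,n}$ has compact closure in $O_{k,n-1}$;
- on $O_{k,n}$, the $n$th pulse removes less than a fraction $2^{-n}$ of the energy.

Continue the earlier pulses by $\mu=0$. Fix $k\le n$ and $\omega_1\in[1/k,k]$. The set $O_{k,n-1}$ contains a product $W\times D$ of a compact neighborhood of $\omega_1$ and a closed disc. The flow is a homeomorphism, so two points of $D$ have different energies after the earlier pulses, and hence different periods. After shrinking $W$, these periods stay uniformly apart for $\omega\in W$.

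The polar angle of $(x(t),\dot x(t))$ has a continuous determination on $D$, and its values at the two points drift apart as $t\to\infty$. So, for all large $t$ and all $\omega\in W$, some $z\in D$ gives $\dot x(t)=0$. Finitely many sets $W$ cover $[1/k,k]$, so one late time $t_n$ serves every $k\le n$.

For a solution with $\dot x(t_n)=0$, inequality (8) gives $|\dot x|\le\omega^2w_n/2$ during the pulse. Its energy loss is at most $\omega^4w_n^2/4$. On the finitely many sets $W\times D$, the energies at $t_n$ are bounded away from zero. Hence, for small $w_n$, the open subset of $O_{k,n-1}$ where the relative loss is below $2^{-n}$ is $k$-covering. By compactness of $[1/k,k]$, it contains a suitable $O_{k,n}$.

Finally, fix $\omega$ and any $k$ with $\omega\in[1/k,k]$. The fibers over $\omega$ of the closures of the $O_{k,n}$ are nested, compact and non-empty. A common point $z$ has $0<|z|<1/k$, and its energy has a positive limit because $\prod_{n\ge k}(1-2^{-n})>0$. □

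Linearization thus fails in both directions. Under (15) with $\omega=\pi$, the neuron is asymptotically stable and its linearization is not. Under the law of part (b), the linearization is asymptotically stable for almost every gain and the neuron for none. In particular, the hypothesis on pauses in Theorem 6 cannot be replaced by $\Lambda(\infty)=\infty$.

## 5. Conclusions

For $C^2$ criteria and isolated minima, the hypothesis of constant positive friction in the stability theorem for mechanical learning has been replaced by condition (10), which allows fading, intermittent and unbounded laws. When time-compressions are admitted, $\pi/R_\star$ is the exact frequency threshold. For the linearization at a non-degenerate minimum, the integral (4) decides stability for every friction law.

For a single law and a single non-linear criterion, the resonant case and the case $R_\star=\infty$ are not characterized in general. Theorem 7 shows that linearization cannot settle them. All results concern the continuous-time equations.
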